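# Single-Flow Schedules for Time-Dependent Pooling on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-flow constraints let a tank in a pooling network use only one pipeline at a time. We ask what they exclude when the tanks store material and the active pipeline may change over time. Tanks are perfectly mixed, those with an outlet never run empty, and flow rates are not bounded. We prove that, in every directed network, an operation with simultaneous flows that opens and closes its pipelines finitely often is reproduced exactly by finitely many single transfers. The final volumes, the final concentrations of all qualities, and the total flow on every arc outside the directed cycles are preserved. For arbitrary operations, accuracy $\varepsilon$ is reached with polylogarithmically many transfers in $1/\varepsilon$, for a fixed network and bounded turnover. The bounds obtained by time slicing are powers of $1/\varepsilon$. In acyclic networks, every operation is reproduced exactly by a number of transfers polynomial in the network size. Volume bounds that hold with slack can be respected, at the price of more transfers. Tight volume bounds, or prescribed flow totals on a cycle, can force a power of $1/\varepsilon$.

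## KEYWORDS

Pooling problem, single-flow constraints, tank scheduling, bang-bang control

## 1 INTRODUCTION

When streams of different composition meet in a tank, everything that later leaves the tank carries their blend. Choosing flows so that the delivered blends meet quality bounds is known as the *pooling problem* [4]. Many plants also limit how many pipelines a tank may use at once.

Haugland [3] added such *single-flow constraints* to the static pooling problem. He proved that the resulting problems are NP-hard, gave mixed integer linear formulations, and found that their solutions come close to the unrestricted optimum on benchmark instances. He asked how general this closeness is.

The application behind these constraints is not static. In the model of Kimizuka, Kim and Yamashita [7], tanks hold inventory, and each node uses at most one pipeline *in each period*. The question then takes a different form. Can a sequence of single transfers achieve everything that simultaneous flows achieve, and how many transfers does it take?

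Approximate answers come from cutting the horizon into short slices and serving the arcs in turn. Rounding of this kind reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ switches [12], and symmetric splitting gives $O(\varepsilon^{-1/2})$ for smooth flows. No splitting scheme with fixed nonnegative coefficients has higher order [13, 14].

Exact answers have been sought in probability theory, where the same equations describe a time-inhomogeneous Markov chain and a single transfer is called a Poisson matrix. For complete networks, Johansen [5] proved that every *interior* point of the reachable set is a finite product of Poisson matrices. Krener [8] proved a corresponding result for general control systems. Neither result tells whether a given operation ends in the interior, or bounds the number of factors. Johansen and Ramsey [6] covered the boundary for three nodes, where Robert [11] recently showed that seven factors suffice. Baake and Sumner [1] review this literature. For sparse networks, the classical case is the two-way path, which is governed by total positivity [9].

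In the current work, the network is arbitrary. After defining the model (Section 2), we show that in acyclic networks, polynomially many transfers reproduce any operation, including its arc costs (Section 3). The main tool is an interior-point criterion that allows the flows to have widely different magnitudes (Section 4). It yields two results for networks with cycles (Section 5). Operations that open and close arcs finitely often are reproduced exactly, and all operations are reproduced to accuracy $\varepsilon$ with polylogarithmically many transfers. Both results disregard flow totals on cycles and tight volume bounds, and we show that neither exception can be removed in general (Section 6).

## 2 NOTATION AND PROBLEM DEFINITION

Let $D=(N,A)$ be a directed graph without loops, and let $n=|N|$. Every node is a perfectly mixed tank. Sources have no entering arcs, and sinks have no leaving arcs. A *transit arc* is an arc that lies on no directed cycle.

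For $e=(a,b)$, let $E_e=E_{ab}$ be the corresponding matrix unit. The column vector of ones is $\mathbf 1$, and $\|\cdot\|_\infty$ is the largest absolute row sum. Implicit constants depend only on $D$.

*Definition 2.1.* An *operation* consists of initial volumes $v_i(0)\ge0$ and integrable flows $x_e(t)\ge 0$, $t\in[0,1]$, such that the resulting volume $v_a(t)$ is always positive at every node with a leaving arc. The *rate* of $e=(a,b)$ is $r_e=x_e/v_a$, and its *total* is $\int x_e\,dt$. The *turnover* is $\tau=\sum_e\int r_e\,dt$.

Let $M_{ij}(t)$ be the fraction of the initial content of tank $i$ that is in tank $j$ at time $t$. Then $M(0)=I$ and

$$\dot M=M\Big(\sum_{e\in A} r_eE_e+\Lambda\Big),\qquad \Lambda=-\sum_{(a,b)\in A}r_{ab}E_{aa}.\tag{1}$$

The *transfer matrix* $M=M(1)$ is stochastic, and $\tau=-\log\det M$. The row vector of final volumes is $v(0)M$, and the amounts of any quality are transformed in the same way. Hence $M$ determines the final concentrations of all qualities. Put $V=\sum_i v_i(0)$.

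*Definition 2.2.* A *move* on $(a,b)\in A$ sends a fraction $p\in[0,1)$ of the content of $a$ to $b$. Its transfer matrix is $I+p(E_{ab}-E_{aa})$. A *schedule* is a finite sequence of moves. It *reproduces* an operation if it has the same transfer matrix and, from the same initial volumes, the same total on every transit arc. It reproduces the operation *within* $\varepsilon$ if the matrices differ by at most $\varepsilon$ in $\|\cdot\|_\infty$, and these totals differ by at most $\varepsilon V$.

It is convenient to drop the requirement that matrices be stochastic.

- A *letter* on $e$ with *mass* $w\ge0$ is the matrix $T_e(w)=I+wE_e$.
- A *word* on $B\subseteq A$ is a finite sequence of letters on arcs of $B$ and positive diagonal matrices. Its *length* is its number of letters.
- A *stream* on $B$ is the solution matrix of (1) over an interval, with the first sum restricted to $B$ and with any integrable diagonal $\Lambda$. Its mass on $e$ is $\int r_e\,dt$.
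- A word without diagonal factors, or a stream with $\Lambda=0$, is *plain*.

Let $M$ be a product of such factors. Multiply all its terms $wE_f$ and $r_fE_f$ by a common scalar, and let $\partial_fM$ be the derivative with respect to this scalar at $1$. For operations and schedules, the total on $f$ equals $v(0)(\partial_fM)\mathbf 1$.

**OBSERVATION 1.** *Let a word of length $L$ have product $M$, and put $H=\operatorname{diag}(M\mathbf 1)$. There is a schedule of $L$ moves with transfer matrix $H^{-1}M$ and totals $v(0)H^{-1}(\partial_fM)\mathbf 1$.*

PROOF. Let $F_1,\dots,F_s$ be the factors, and put $H_k=\operatorname{diag}(F_{k+1}\cdots F_s\mathbf 1)$. Each matrix $H_{k-1}^{-1}F_kH_k$ is stochastic. It is the identity if $F_k$ is diagonal, and a move if $F_k$ is a letter. The product telescopes, also when the terms on $f$ are scaled. □

Every stream is a plain stream followed by the diagonal matrix $\Delta=\exp\int\Lambda$. The plain stream has rates $\hat r_{ab}(t)=r_{ab}(t)\Delta_{aa}(t)/\Delta_{bb}(t)$. If $\Lambda$ comes from an operation with turnover at most $\gamma$ on the interval, then

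$$\exp(-\gamma)\,r_e\le \hat r_e\le \exp(\gamma)\,r_e.\tag{2}$$

To *slice* a plain stream, cut its interval into parts, and replace each part by one letter per arc with the same mass.

**OBSERVATION 2.** *Take a submultiplicative norm with $\|I\|=1$, and let $s_j$ be the integral of $\sum_e r_e\|E_e\|$ over part $j$. With $S=\sum_js_j$, slicing changes the product by at most $S\exp(S)\max_js_j$.*

PROOF. On part $j$, both matrices have norm at most $\exp(s_j)$, and their expansions agree to first order. They therefore differ by at most $s_j^2\exp(s_j)$. Replace the parts one at a time. □

In particular, a plain stream is a limit of plain words with the same masses.

## 3 ARCS OUTSIDE CYCLES

We use Richter's form of Carathéodory's theorem [10]: the integral of an integrable function with values in $\mathbb R^d$ is a nonnegative combination of at most $d$ of its values.

**PROPOSITION 3.1.** *In (1), the terms $r_eE_e$ of all transit arcs can be replaced by at most $|A|(n^2+|A|)$ letters inserted at distinct times. The replacement leaves $\Lambda$ and the other rates unchanged. It preserves $M$ and, for every transit arc $f$, both the mass on $f$ and the number $v(0)(\partial_fM)\mathbf 1$.*

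PROOF. Treat the transit arcs one at a time, and let $e$ be the next. Expand the current product as a sum of iterated integrals over walks in $D$. No walk uses $e$ twice, and no closed walk uses it at all. Hence $M$ and all $\partial_fM$ are affine in $r_e$, and the diagonal of $M$ does not depend on $r_e$.

Collect the off-diagonal entries of $M$, the numbers $v(0)(\partial_fM)\mathbf 1$ and the mass on $e$ in one vector. Its dimension is at most $n^2+|A|$, and it has the form $z_0+\int\psi(t)r_e(t)\,dt$ with $\psi$ bounded. Replacing $r_eE_e$ by letters $T_e(w_i)$ at times $t_i$ gives $z_0+\sum_iw_i\psi(t_i)$. Apply Richter's theorem after excluding the finitely many times already in use. □

**THEOREM 3.2.** *If $D$ is acyclic, every operation is reproduced by a schedule of at most $|A|(n^2+|A|)$ moves.*

PROOF. All arcs are transit arcs, so the streams left by Proposition 3.1 are diagonal. Apply Observation 1, where $H=I$. □

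## 4 BALANCED WORDS

When an arc lies on a cycle, the argument above leaves an error, because material can pass the arc twice. This section shows that the error can be corrected if the arcs are sufficiently interleaved.

### 4.1 Weighted Norms

Let $B\subseteq A$, and let weights $W_e\in(0,1]$ be given for $e\in B$. Let $\omega_{ij}$ be the largest product of weights along a walk in $B$ from $i$ to $j$. Thus $\omega_{ii}=1$, and $\omega_{ij}=0$ if there is no such walk. Define

$$\|Y\|_B=\max_i\sum_j\frac{|Y_{ij}|}{\omega_{ij}},$$

where $0/0=0$, and $y/0=\infty$ for $y>0$. Since $\omega_{ij}\omega_{jk}\le\omega_{ik}$, this is a submultiplicative norm on the algebra $\mathcal A_B$ of matrices where it is finite. If a plain word has mass at most $W_e$ on every $e\in B$, then its product and the inverse have norm at most $\exp|B|$.

Fix $e=(a,b)\in B$, and put $m=W_e$. Let $\omega'$ be defined as above for $B'=B\setminus\{e\}$. Then $\omega_{ij}=\max\{\omega'_{ij},\,\omega'_{ia}m\omega'_{bj}\}$. Contributions that pass through $e$ are measured by

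$$\langle Y\rangle=\max_{i,j}\frac{|Y_{ij}|}{\omega'_{ia}\,m\,\omega'_{bj}}.$$

**OBSERVATION 3.** *Whenever the right-hand sides are finite:*

1. $\|Y\|_B\le\|Y\|_{B'}$ *and* $\|Y\|_B\le n\langle Y\rangle$.
2. $\langle YZ\rangle,\ \langle ZY\rangle\le n\langle Y\rangle\|Z\|_{B'}$.
3. $\langle YZ\rangle\le nm\langle Y\rangle\langle Z\rangle$.
4. $\|YE_{aa}\|_B,\ \|E_{bb}Y\|_B\le nm\langle Y\rangle$.
5. *There is a linear splitting $Y=Y_1+Y_2$ with* $\|Y_1\|_{B'},\ \langle Y_2\rangle\le\|Y\|_B$.

PROOF. Claims 1 and 2 follow from the formula for $\omega_{ij}$ and from $\omega'_{ij}\omega'_{jk}\le\omega'_{ik}$. Claims 3 and 4 also use $\omega'_{ba}\le1$. For claim 5, let $Y_1$ keep the entries where $\omega_{ij}=\omega'_{ij}$. □

### 4.2 An Interior-Point Criterion

Put $J=n^2(n^2+1)$, $R_0=1$ and $R_k=(J+1)\big(1+(n^2+2)R_{k-1}\big)$. Let $R=R_{|A|}$ and $\kappa=3\cdot2^{|A|}$. Let $\sigma_0\le1/2$ be a sufficiently small positive constant.

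*Definition 4.1.* Let $0<\sigma_e\le\sigma_0$ and $0<W_e\le\sigma_e^\kappa$ for $e\in B$. A plain word or stream on $B$ is *balanced* if its mass on every $e$ is at most $W_e$, and it consists of $R$ consecutive pieces that each have mass at least $\sigma_eW_e$ on every $e\in B$.

**PROPOSITION 4.2.** *Let $M$ be the product of a balanced word on $B\ne\emptyset$, and let $\sigma=\min_e\sigma_e$. Every matrix $M'$ with $\|M'-M\|_B\le\sigma^\kappa$ is the product of a word with the same sequence of arcs.*

PROOF. Put $d_k=3\cdot2^k-2$, so that $d_k=2d_{k-1}+2\le\kappa$. By induction on $k=|B|$, we prove the claim with $R_k$ pieces and radius $\sigma^{d_k}$. For $k=0$, the product is $I$ and $\mathcal A_B$ consists of the diagonal matrices, so any radius below $1$ works.

Let $k\ge1$. Choose $e=(a,b)$ with $\sigma_e=\sigma$, use the notation of Section 4.1, and put $d=d_{k-1}$. Matrix error terms refer to $\|\cdot\|_B$.

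*Step 1: Linearization.* Let $w_1,w_2,\dots$ be the masses of the letters on $e$. Let $g_l$ be the product of the letters on $B'$ that precede the $l$-th of them, and let $g$ be the product of all letters on $B'$. With $X_l=g_lE_eg_l^{-1}$,

$$M=\prod_l(I+w_lX_l)\cdot g .\tag{3}$$

The matrices $g_l^{\pm1}$ are bounded in $\|\cdot\|_{B'}$, so $\sum_l\langle w_lX_l\rangle=O(1)$. By Observation 3, a product of consecutive factors in (3) satisfies

$$\prod(I+w_lX_l)=I+\sum w_lX_l+O(m).\tag{4}$$

Since $g_l^{\pm1}$ is within $O(\sigma_0)$ of $I$ in $\|\cdot\|_\infty$, we also have

$$(X_l)_{ab}=(g_l)_{aa}(g_l^{-1})_{bb}\ge 1/2.\tag{5}$$

*Step 2: Clearing.* Divide the $R_k$ pieces into $J+1$ consecutive blocks. Each block consists of one initial piece followed by $n^2+2$ *runs* of $R_{k-1}$ pieces. To each run, assign the vector $(\sum w_l,\sum w_lX_l)\in\mathbb R^{n^2+1}$, where the sums are over its letters on $e$.

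Within a block, these vectors are linearly dependent. We can therefore multiply the masses on $e$ in each run by a nonnegative number, so that the sum of the vectors is unchanged and one run has no mass on $e$. Call this run *cleared*. Do so in every block, leaving the initial pieces untouched. The mass on $e$ is unchanged, so (4) remains valid.

The $J+1$ cleared runs divide the letters on $e$ into segments $0,\dots,J+1$. Let $\Gamma_s$ be the product of the factors $I+w_lX_l$ in segment $s$, and let $G_s$ be the sum of the $w_lX_l$, both with the new masses. Put $H=G_0+\dots+G_J$ and $H'=G_{J+1}$. Then

$$\Gamma_s=I+G_s+O(m),\qquad \langle G_s\rangle=O(1),\qquad Mg^{-1}=I+H+H'+O(m).\tag{6}$$

Each of the segments $1,\dots,J$ contains an untouched piece. By (5),

$$(G_s)_{ab}\ge\sigma m/2\qquad(1\le s\le J).\tag{7}$$

The induction hypothesis applies to every cleared run. Its product $U$ may thus be replaced by any matrix within distance $\sigma^d$ in $\|\cdot\|_{B'}$. Let $\bar g$ be the product of the letters on $B'$ up to the end of the run. Replacing $U$ by $U\bar g^{-1}Z\bar g$ inserts the factor $Z$ at the corresponding position in (3). This is allowed whenever $\|Z-I\|_{B'}$ is a sufficiently small multiple of $\sigma^d$.

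Let $\beta$ be a sufficiently small constant multiple of $\sigma^d$. Let $C_1,\dots,C_J$ and $I+Y_1$ be within $4\beta$ of $I$ in $\|\cdot\|_{B'}$. Insert $C_1,\ C_1^{-1}C_2,\ \dots,\ C_J^{-1}(I+Y_1)$ at the cleared runs. It follows that

$$\Phi=\Gamma_0\prod_{s=1}^J\big(C_s\Gamma_sC_s^{-1}\big)\cdot(I+Y_1)\,\Gamma_{J+1}\,g\tag{8}$$

is the product of a word with the original sequence of arcs.

*Step 3: Conjugation.* Let $Z$ be any matrix with $\langle Z\rangle\le\beta^2\sigma/2$. We choose the $C_s$, continuously in $Z$, such that

$$\sum_{s=1}^JC_sG_sC_s^{-1}=\sum_{s=1}^JG_s+Z+O(m).\tag{9}$$

Reserve $n^2+1$ of the indices $s$ for each pair $(i,j)\in N^2$. If $\omega'_{ia}\omega'_{bj}=0$, then $Z_{ij}=0$, and we take $C_s=I$. Otherwise, choose reals $\xi_s$ on the reserved indices with

$$\sum\xi_sG_s=0,\qquad\sum\xi_s^2=1.$$

Put $F=\omega'_{ia}E_{ia}$ and $F'=\omega'_{bj}E_{bj}$. For $|\alpha|\le\beta$, let

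$$C_s=(I+\xi_s\beta F')^{-1}(I+\xi_s\alpha F).$$

We have $F=FE_{aa}$ and $F'=E_{bb}F'$. By claims 2 and 4 of Observation 3, $GF$ and $F'G$ are therefore $O(m)$ whenever $\langle G\rangle=O(1)$. Also, $(I+\xi_s\alpha F)^{-1}$ and $(I+\xi_s\beta F')^{-1}$ differ from $I$ by bounded multiples of $F$ and $F'$. Hence

$$C_sG_sC_s^{-1}=(I+\xi_s\alpha F)\,G_s\,(I+\xi_s\beta F')+O(m).$$

When we sum over the reserved indices, the terms linear in $\xi_s$ cancel. What remains is

$$\sum G_s+\alpha\beta\,\omega'_{ia}\omega'_{bj}\Big(\sum\xi_s^2(G_s)_{ab}\Big)E_{ij}+O(m).$$

Choose $\alpha$ so that the middle term equals $Z_{ij}E_{ij}$. By (7), $|\alpha|\le2\langle Z\rangle/(\beta\sigma)\le\beta$. This proves (9).

*Step 4: Correction.* Expand (8) using (6) and (9). By Observation 3, every term with two factors bounded in $\langle\cdot\rangle$ is $O(m)$. We obtain

$$\Phi g^{-1}=Mg^{-1}+Y_1+HY_1+Y_1H'+Z(I+Y_1)+O(m).$$

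Let $\rho$ be a sufficiently small constant multiple of $\sigma^{2d+1}$. Given $Y$ with $\|Y\|_B\le\rho$, split it as in claim 5 of Observation 3, and take

$$Z=(Y_2-HY_1-Y_1H')(I+Y_1)^{-1}.$$

Then $\langle Z\rangle=O(\rho)$, so Step 3 applies. It gives

$$\Phi=M+\big(Y+\eta(Y)\big)g,$$

where $\eta$ is continuous and $\|\eta(Y)\|_B=O(m)$.

Now let $\|M'-M\|_B\le\sigma^{2d+2}$. Since $m\le\sigma^{2d+2}$ and $\sigma\le\sigma_0$, the map $Y\mapsto(M'-M)g^{-1}-\eta(Y)$ sends the ball of radius $\rho$ in $\mathcal A_B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi=M'$. □

Step 3 lets two variations cancel separately while their mixed term survives. The same mechanism underlies Goh's condition in optimal control [2].

## 5 NETWORKS WITH CYCLES

### 5.1 Exact Schedules

**THEOREM 5.1.** *Let $D$ be any network. Suppose that the horizon of an operation can be cut into $p$ intervals, on each of which every flow is either positive almost everywhere or zero almost everywhere.*

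(a) *The operation is reproduced by a schedule.*

(b) *If, on each interval, every nonzero rate varies by at most a factor of $2$, then $O(p+\tau)$ moves suffice.*

PROOF. Fix $\sigma=\min\{\sigma_0,1/(3R)\}$. Consider a plain stream on $B$ that is balanced with all $\sigma_e=\sigma$, and with $W_e$ equal to its mass on $e$. Refine its $R$ pieces into at most $|A|L+R$ parts, each with mass at most $W_e/L$ on every $e$.

Slicing gives a balanced word. By Observation 2, it changes the product by $O(1/L)$ in $\|\cdot\|_B$. Choose the constant $L$ so that this error is at most $\sigma^\kappa/2$. Proposition 4.2 then gives:

(∗) Every matrix within distance $\sigma^\kappa/2$ of the stream, in $\|\cdot\|_B$, is the product of a word on $B$ of length $O(1)$.

Apply Proposition 3.1 to the operation, and cut the remaining streams at the ends of the $p$ intervals. These streams contain no transit arcs. By Observation 1, it suffices to write each of them as a word on its set $B$ of open arcs. We may assume that the stream is plain and that $B\neq\emptyset$.

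For (b), cut further into $O(p+\tau)$ intervals of turnover at most $\gamma$, a small constant. By (2), the plain rates vary by at most a factor of $3$ on each interval, and the masses are at most $\sigma^\kappa$. Division into $R$ equal parts shows that each stream is balanced, and (∗) applies.

For (a), choose an interior time $t$ that is a Lebesgue point of all rates on $B$, with all of them positive. As $\delta\to0$, the masses on $[t,t+\delta]$ tend to zero, and the share in each of $R$ equal parts tends to $1/R$. For small $\delta$, the stream therefore factors as $U_1UU_2$ with $U$ balanced.

Approximate $U_1$ and $U_2$ by products $\tilde U_1$ and $\tilde U_2$ of plain words on $B$. The matrix $\tilde U_1^{-1}U_1UU_2\tilde U_2^{-1}$ lies in $\mathcal A_B$ and tends to $U$. By (∗), it is eventually the product of a word on $B$. So is $U_1UU_2$. □

For Markov chains, part (b) has the following consequence. If $Q$ is any $n\times n$ rate matrix, then $\exp Q$ is exactly a product of at most $C_n(1+|\operatorname{tr}Q|)$ Poisson matrices, all on arcs where $Q$ is positive. The factors depend nonlinearly on $Q$, so the order barrier of [13, 14] does not apply.

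### 5.2 Arbitrary Operations

Operations that switch infinitely often need another argument. We pass to the boundary of the reachable set at the cost of one letter, a familiar step in bang-bang arguments. Near the boundary, Proposition 4.2 limits how often the arcs can alternate. Put

$$c_0=\frac{|A|\log R}{\log(1+1/\kappa)}.$$

**PROPOSITION 5.2.** *For every $B\subseteq A$, there is $\mu_B>0$ with the following property. Let $M$ be the product of a plain word on $B$ with total mass at most $\mu_B$, and let $0<\varepsilon\le1/2$. Then $M$ is within $\varepsilon$, in $\|\cdot\|_\infty$, of the product of a word on $B$ of length $O(\log^{c_0|B|}(1/\varepsilon))$.*

PROOF. We use induction on $|B|$, the empty set being trivial. It suffices to treat small $\varepsilon$. Let $\mathcal S$ be the set of products of words on $B$. Let $\mu$ be the minimum of $\sigma_0^\kappa$ and all $\mu_{B'}$ with $B'\subsetneq B$.

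By moving diagonal factors to the left, any $Z\in\mathcal S$ can be written as $\Delta U$, with $\Delta$ diagonal and $U$ the product of a plain word. Here $\det U=1$ and $U_{ii}\ge1$, and

$$\prod_iU_{ii}=\frac{\prod_iZ_{ii}}{\det Z}.$$

Thus $Z\to I$ forces $U_{ii}\to1$, and then $\Delta\to I$ and $U\to I$. The mass on $(a,b)$ is at most $U_{ab}$. For $Z$ close to $I$, the plain word therefore has total mass at most $\mu$, and $\|\Delta^{\pm1}\|_\infty\le2$.

Put $\theta=\varepsilon^2$ and $\delta=\theta^{n+2}$. Pick $e=(a,b)\in B$, and let $M(w)=M(I-wE_e)$. We have $M(0)\in\mathcal S$, while $M(w)$ has a negative entry for $w>M_{ab}$. Hence some $w\in[0,M_{ab}]$ satisfies

$$M(w)\in\mathcal S,\qquad M(w+\delta)\notin\mathcal S.\tag{10}$$

If $\mu_B$ is small enough, then $M(w)=\Delta U$ as above, and $M=\Delta U\,T_e(w)$.

Call a subword a *round* if it has mass at least $\theta$ on every arc of $B$. We claim that the plain word for $U$ does not contain $R^h$ consecutive rounds, where

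$$h=\Big\lfloor\frac{|A|\log\log(1/\theta)}{\log(1+1/\kappa)}\Big\rfloor+1 .$$

Suppose that it does. For a union of consecutive rounds with masses $W_f$, define the potential $\sum_{f\in B}\log\log(1/W_f)$. It lies between $0$ and $|A|\log\log(1/\theta)$.

Start with all $R^h$ rounds, and divide them into $R$ equal groups. If some group has mass less than $W_f^{1+1/\kappa}$ on some arc $f$, pass to that group and repeat. Each passage raises the potential by more than $\log(1+1/\kappa)$, so there are fewer than $h$ passages. We end at a subword that is balanced with $\sigma_f=W_f^{1/\kappa}$.

Write $U=U_1U_0U_2$, where $U_0$ is the product of this subword. By Proposition 4.2, $\mathcal S$ contains the ball around $U_0$ of radius $\min_fW_f\ge\theta$ in the corresponding norm $\|\cdot\|_B$. On the other hand,

$$M(w+\delta)=\Delta U_1(U_0+Y)U_2,\qquad Y=-\delta\,U_1^{-1}\Delta^{-1}ME_eU_2^{-1}\in\mathcal A_B .$$

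All nonzero $\omega_{ij}$ are at least $\theta^{n-1}$, so $\|Y\|_B=O(\theta^3)$. For small $\varepsilon$, this contradicts (10), and the claim follows.

Now cut the word for $U$ greedily into shortest rounds and a remainder. There are fewer than $R^h=O(\log^{c_0}(1/\theta))$ rounds. The remainder has mass less than $\theta$ on some arc, and so does each round without its last letter. In each such part, delete that arc, and approximate the rest within $\theta$ by the induction hypothesis.

The error in $U$ is $O(R^h\theta)$, so the error in $M$ is at most $\varepsilon$ when $\varepsilon$ is small. The resulting length is $O(R^h\log^{c_0(|B|-1)}(1/\theta))$, as required. □

**THEOREM 5.3.** *Let $D$ be any network, and put $c=c_0|A|$. For $0<\varepsilon\le1/2$, every operation with turnover $\tau$ is reproduced within $\varepsilon$ by a schedule of*

$$O\Big((1+\tau)\log^{c}\frac{1+\tau}{\varepsilon}\Big)$$

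*moves.*

PROOF. Let $B$ be the set of arcs on cycles. Cut the horizon into $p=O(1+\tau)$ intervals of turnover at most $\gamma$, where $\gamma\le1$ and $\gamma\exp(\gamma)\le\mu_B$.

Apply Proposition 3.1 on each interval. This leaves $O(1)$ letters of bounded mass on transit arcs, and $O(1)$ streams on $B$. By (2), Observation 2 and Proposition 5.2, each stream is within $O(\varepsilon')$ of the product of a word on $B$ of length $O(\log^c(1/\varepsilon'))$.

These replacements change the matrices $M$ and $\partial_fM$ of the interval by $O(\varepsilon')$, for all transit arcs $f$. The same bound holds after Observation 1 is applied.

Concatenate the $p$ schedules. Their transfer matrices are stochastic, so the errors add up to $O(p\varepsilon')$. The volumes at the start of each interval are then in error by $O(p\varepsilon'V)$, and the transit totals by $O(p^2\varepsilon'V)$. Let $\varepsilon'$ be a small constant multiple of $\varepsilon/p^2$. □

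## 6 VOLUME BOUNDS AND COSTS ON CYCLES

Requirements at finitely many intermediate times are handled by applying the theorems between those times. Volume bounds, which must hold at all times, need some slack.

**OBSERVATION 4.** *Suppose that an operation satisfies constant lower and upper volume bounds with slack $\delta V$. Cut the horizon into at most $1+\tau/\delta$ intervals of turnover at most $\delta$. A schedule that reproduces the operation on each interval satisfies the same bounds.*

PROOF. A move with fraction $p$ transfers at most $pV\le-V\log(1-p)$. Comparing determinants, the moves of one interval transfer at most $\delta V$ in total. They start from volumes attained by the operation. □

The same argument applies to Theorem 5.3, with intervals of turnover $\delta/2$ and sufficiently high accuracy. Without slack, the conclusions fail even on a path.

**PROPOSITION 6.1.** *On the network $s\to u\to t$, there are lower volume bounds and an operation satisfying them, such that a schedule satisfying them needs $\Omega(1/\varepsilon)$ moves to reproduce the operation within $\varepsilon$.*

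PROOF. Take initial volumes $(2,1,1)$, bounds $v_s,v_u\ge1$, and unit flow on both arcs. Let a quality have initial concentration $1$ in $u$ and $0$ in $s$. The operation ends with concentration $\exp(-1)$ in $u$.

In a schedule, an inflow of size $z$ multiplies this concentration by at least $1/(1+z)$, and an outflow leaves it unchanged. The inflows sum to at most $1$. After $L$ moves, the concentration is therefore at least

$$(1+1/L)^{-L}\ge\exp\big(-1+1/(6L)\big).$$

Reproduction within $\varepsilon$ requires it to be $\exp(-1)+O(\varepsilon)$. □

The restriction to transit arcs in Definition 2.2 cannot be dropped either.

**PROPOSITION 6.2.** *On two nodes joined by opposite arcs, there is an operation for which matching the transfer matrix and both arc totals within $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ moves.*

PROOF. Take unit volumes and unit flow on both arcs. The turnover and the sum of the totals both equal $2$.

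Consider a schedule of $L$ moves with sizes $z_1,\dots,z_L$ and sum $F$. Write the volumes as $(1+y,1-y)$, and let $y$ vary monotonically during each move. The turnover $\tau'$ accumulates $|dy|/(1+y)$ while $y$ decreases, and $|dy|/(1-y)$ while it increases. Both expressions equal $(|dy|+y\,dy)/(1-y^2)$. Since $y$ starts at $0$, the second term has a nonnegative integral. Hence

$$\tau'\ge F+\int y^2\,|dy|\ge F+\sum_l\frac{z_l^3}{12}\ge F+\frac{F^3}{12L^2}.$$

Matching within $\varepsilon$ gives $F=2+O(\varepsilon)$ and, through the determinant, $\tau'=2+O(\varepsilon)$. □

## 7 CONCLUSIONS

When tanks store material, single-flow constraints exclude very little. Suppose that volume bounds hold with slack, and that only transit arcs carry costs. In an acyclic network, the constraints then exclude no final outcome. In any network, they exclude no outcome of an operation that opens and closes arcs finitely often. For all other operations of bounded turnover, $L$ moves leave an error of at most $\exp(-\Omega(L^{1/c}))$.

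Some questions remain. We have not proved that operations with infinitely many switches can be reproduced *exactly* on every network with cycles. The exponent $c=O(|A|^3\,2^{|A|}\log n)$ is very large, and the proofs establish that short schedules exist without giving an efficient way to find them. Bounds on flow rates are also outside the present model.
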